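# Sharing the Trials among the Maxima of a Regression Function: What an Adaptive Design Can Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a $C^\infty$ regression function on a cube has a finite but unknown number $K$ of global maxima. An adaptive design can concentrate its trials near these points. We ask what share of the trials it can then guarantee to each of them. Equal shares turn out to be impossible, even without noise. A nonincreasing sequence of shares $c_K$ can be guaranteed for all such functions if and only if

$$c_2+\cdots+c_{K-1}+2c_K\le 1\qquad\text{for every }K\ge2.$$

If the design distribution must also converge, the best guarantee is exactly $2^{1-K}$. Both results follow from a combinatorial characterization of all closed, convex, symmetric requirements on the shares that can be met. Every such requirement can be met almost surely, with regret within a logarithmic factor of the minimax rate on a prescribed Hölder class. Under Gaussian errors, the same characterization holds for locally uniform guarantees on polynomials. Within a Denjoy–Carleman class, equal shares can be guaranteed pointwise if and only if the class is quasianalytic.

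# Chapter 1. Introduction

## 1.1 Problem description

Let $\mathcal X=[0,1]^d$. At trial $t$ the experimenter chooses $X_t\in\mathcal X$ and observes

$$Y_t=M(X_t)+\sigma(X_t)\varepsilon_t. \tag{1.1}$$

Here $M$ is continuous, $\sigma\ge0$ is a bounded Borel function, and the errors are i.i.d. with mean 0 and variance 1. The noiseless case $\sigma\equiv0$ is allowed. A *design* chooses $X_t$ measurably from the earlier observations and an independent randomizer. It may depend on the total sample size $n$.

Write $m=\max M$ and $\mathcal X_{opt}=\{x:M(x)=m\}$. The word "maxima" always refers to the points of $\mathcal X_{opt}$. Let $\zeta_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $\bar\zeta_n^M=E_M\zeta_n$. Dey [7] measures the output lost during the experiment by the normalized regret

$$C_3=1-\frac1{nm}\sum_{t=1}^nM(X_t). \tag{1.2}$$

He also argues that the experimenter needs all the maxima, since some may be cheaper to operate than others. The criterion $C_3$ does not express this aim, because a design can make it small while neglecting every maximum but one. We therefore ask: *how evenly can a design divide its trials among the maxima?*

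Let $\Delta_K$ be the set of probability vectors of length $K$, with the $\ell^1$ distance. A *requirement* is a sequence $\Gamma=(\Gamma_K)_{K\ge1}$ of nonempty, closed, convex, permutation invariant sets $\Gamma_K\subseteq\Delta_K$. The main example is

$$\Gamma_K=\{p\in\Delta_K:\ \min_l p_l\ge c_K\},\qquad 0\le c_K\le 1/K. \tag{1.3}$$

Upper bounds on the largest share and lower bounds on the entropy are other examples.

For a set $S$ of $K$ points, let $\Gamma(S)$ be the set of distributions on $S$ whose weight vectors lie in $\Gamma_K$. Let $\rho$ be the Wasserstein-1 distance, which is jointly convex and metrizes weak convergence on $\mathcal X$. A design *meets* $\Gamma$ at $M$ if

$$\rho\big(\bar\zeta_n^M,\Gamma(\mathcal X_{opt})\big)\longrightarrow0. \tag{1.4}$$

It is *convergent* at $M$ if $\bar\zeta_n^M$ has a weak limit.

For (1.3), condition (1.4) says that $EC_3\to0$ and that every neighborhood of every maximum receives an expected share of at least $c_K-o(1)$. We use expectations because this makes the negative results stronger. Indeed, (1.4) follows from the same statement for $\zeta_n$ in probability, and a design is convergent whenever $\zeta_n$ converges in distribution.

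Our main class is $\mathcal F$, the positive $C^\infty$ functions on $\mathcal X$ with finitely many maxima.

## 1.2 Allocation among several maxima: Literature survey

On a finite design space, equal sharing is possible. Dey [7, Theorem 4.1(c)] states that his annealing design on a fixed grid converges to the uniform distribution on the best grid points. (In the presence of ties, step (A.5) of that proof needs more than uniform consistency. We do not use the result.) For finitely many arms, Kalvit & Zeevi [11] prove equal allocation among the optimal arms for UCB, and Yan & Zhong [16] prove it for optimistic Thompson sampling. Chen & Lu [5] study the trade-off between regret and the variability of the allocation.

On a continuous design space, the minimax rate of $mC_3$ over a Hölder ball of smoothness $\beta$ is $n^{-\beta/(2\beta+d)}$ under Gaussian errors, up to logarithms. See Liu, Wang & Singh [13] and the references there. Minsker [14] estimates the set of maxima, and Zheng et al. [17] identify near-optimal regions while controlling regret. These works do not guarantee a share to each maximum, and we know of no earlier determination of the possible guarantees.

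Topological obstructions to consistent inference are classical (Donoho [8], Dembo & Peres [6]). Our negative results adapt the locking argument of Blum & Blum [4] from inductive inference. The closest precedent for the factor $2^{1-K}$ is an example of Berriaud & Wattenhofer [2] on weighting a known finite set. There, axioms of symmetry and continuity force the weights $1/2,1/4,1/8,1/8$ on a nested configuration. We impose no such axioms on the design.

## 1.3 Limitations of the natural approaches

1. Results for a fixed grid do not pass to the limit, since maxima that are tied on $\mathcal X$ are usually not tied on the grid.

2. Gibbs distributions favor flat maxima (see Hwang [10]). For $M(x)=1-(x-\frac14)^2(x-\frac34)^4$, the measure $e^{(M-1)/T}dx$ has mass of order $T^{1/2}$ near $\frac14$ and $T^{1/4}$ near $\frac34$. The share of the first maximum tends to zero with $T$.

3. One could estimate $K$ and give $1/K$ to each estimated peak. This requires deciding whether a flat peak contains one maximum or several. We shall see that no design avoids this difficulty.

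# Chapter 2. Proposed Methodology

Both methods run in stages $k=1,2,\dots$, where stage $k$ has $2^k$ trials. A stage first spends at most $2^k/k$ trials on finding a finite set $A^{(k)}$ of nearly optimal points. It then divides its remaining trials among these points.

Fix $\beta>0$. Let $\Sigma(\beta,H)$ be the class of functions $M$ such that

- $0\le M\le H$ and $|M(x)-M(y)|\le H|x-y|^{\min(\beta,1)}$;
- on every cube in $\mathcal X$ of side $h$, $M$ is within $Hh^\beta$ of a polynomial of degree less than $\beta$.

Every nonnegative $\beta$-Hölder function, and in particular every member of $\mathcal F$, lies in some $\Sigma(\beta,H)$. The methods use $\beta$, but not $H$, $\sigma$, $K$ or $n$.

## 2.1 Screening

This step combines standard tools: elimination with approximately linear models [12], local polynomials [13], barycentric spanners [1] and medians of means [15].

Let $D$ be the dimension of the space of polynomials of degree less than $\beta$. In stage $k$, put

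$$q_j=\Big\lceil\big((D+1)k2^{j+1}\big)^{1/\beta}\Big\rceil,\qquad t_j=16D^3k(24k+1)4^jq_j^d.$$

Let $J_k\ge0$ be the largest integer with $t_1+\dots+t_{J_k}\le2^k/k$. Let $A_0$ be a finite grid having a point within $(k2^k)^{-1/\min(\beta,1)}$ of every point of $\mathcal X$.

### 2.1.1 Algorithm

Perform the following steps for $j=1,\dots,J_k$.

1. Partition $\mathcal X$ into $q_j^d$ congruent cubes. In each cube $Q$ that meets $A_{j-1}$, choose at most $D$ nodes $z_i\in A_{j-1}\cap Q$ and coefficients $\lambda_i(x)\in[-1,1]$ such that
$$P(x)=\sum_i\lambda_i(x)P(z_i)$$
for all $x\in A_{j-1}\cap Q$ and all polynomials $P$ of degree less than $\beta$.

2. At each node $z$, let $\hat y(z)$ be the median of $24k+1$ averages, each of $16kD^24^j$ new responses.

3. Put $\hat M_j(x)=\sum_i\lambda_i(x)\hat y(z_i)$ and
$$A_j=\Big\{x\in A_{j-1}:\ \hat M_j(x)\ge\max_{A_{j-1}}\hat M_j-3\cdot2^{-j}\Big\}.$$

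The output is $A^{(k)}=A_{J_k}$. Round $j$ uses at most $t_j$ trials.

To find the nodes in step 1, consider the vectors of monomials evaluated at the points of $A_{j-1}\cap Q$. Among them choose a basis of their span with the largest absolute determinant. Cramer's rule then gives $|\lambda_i(x)|\le1$.

## 2.2 First Method

Start with a single cell labeled 1. When there are $K$ cells, split the cell labeled $i_K$ into two cells, labeled $i_K$ and $K+1$. We call

$$\mathbf i=(i_1,\dots,i_{L-1}),\qquad 1\le i_K\le K,$$

a *splitting sequence of order $L$*. Its initial segment of order $K$ is $\mathbf i|K=(i_1,\dots,i_{K-1})$. *Level $K$* is the time at which there are $K$ cells.

A *table* $w$ assigns a vector $w(\mathbf i)\in\Delta_L$ to each splitting sequence of each order $L$. This vector gives the masses of the final cells. Let $R_i:\Delta_{K+1}\to\Delta_K$ add the last coordinate to the $i$-th and then delete the last. The masses at level $K$ are

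$$w_K(\mathbf i)=R_{i_K}\cdots R_{i_{L-1}}w(\mathbf i)\quad(K<L),\qquad w_L(\mathbf i)=w(\mathbf i).$$

The table is

- *admissible* for $\Gamma$ if $w_K(\mathbf i)\in\Gamma_K$ for all $\mathbf i$ and $K$;
- *coherent* if $w_K(\mathbf i)=w(\mathbf i|K)$ for all $\mathbf i$ and $K$.

Thus a coherent table divides the mass of a cell without knowing which cells will be split later.

### 2.2.1 Algorithm

Fix a table $w$. Given a set $A$ of $L$ points, draw a point of $A$ as follows.

1. Generate $\theta\sim N(0,I_d)$ and sort $A$ by the scores $e^{\theta\cdot x}$.

2. Cut the sorted list at the largest gap between consecutive scores, then at the second largest, and so on. At each cut, the lower part keeps its label. This gives a splitting sequence $\mathbf i$ and labels the points $1,\dots,L$.

3. Choose the point labeled $l$ with probability $w(\mathbf i)_l$.

Let $\pi_\theta(A)$ be the law of this point given $\theta$, and let $\pi(A)$ be its unconditional law. The first method draws the remaining trials of stage $k$ independently from $\pi(A^{(k)})$.

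The analytic functions $\theta\mapsto e^{\theta\cdot x}-e^{\theta\cdot y}$, indexed by ordered pairs $x\ne y$, are nonzero and pairwise different. Hence ties among the scores or the gaps have probability zero.

## 2.3 Second Method

Choose a maximal subset of $A^{(k)}$ whose points are at least $1/k$ apart. Draw the remaining trials of stage $k$ independently and uniformly from this subset.

# Chapter 3. Examples of the attainable shares

## 3.1 Two or three maxima

Consider the sequence $(1,2)$, which splits the root and then splits cell 2. Cell 1 has the same mass at levels 2 and 3. An admissible table for (1.3) must give it at least $c_2$, and must give at least $c_3$ to each of the other two cells. Hence

$$c_2+2c_3\le1.$$

The pairs $(c_2,c_3)=(\frac12,\frac14)$ and $(\frac13,\frac13)$ satisfy this inequality, but the equal shares $(\frac12,\frac13)$ do not. Theorem 4.1 shows that this restriction on tables binds every design.

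## 3.2 At most $L$ maxima

Suppose that we want the share $r/K$ for every $2\le K\le L$. By Corollary 4.3, the largest possible $r$ is

$$\Big(\frac12+\dots+\frac1{L-1}+\frac2L\Big)^{-1}\sim\frac1{\log L}.$$

For convergent designs it is $L2^{1-L}$.

| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| All designs | 1 | 6/7 | 3/4 | 60/89 |
| Convergent designs | 1 | 3/4 | 1/2 | 5/16 |

Table 3.1: The largest fraction of an equal share that can be guaranteed on $\mathcal F$.

# Chapter 4. Asymptotic results and their implications

A *ball* will mean a closed ball of positive radius in the interior of $\mathcal X$. Let $E$ be a Banach space of continuous functions on $\mathcal X$ that contains the constants and satisfies $\|f\|_\infty\le\|f\|$. We call $E$ *flexible* if every ball $W$ has a *cut-off function* $\phi\in E$. This means that $0\le\phi\le1$, that $\phi=0$ off $W$, and that $\phi=1$ on some ball.

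The spaces $C^r(\mathcal X)$ are flexible. Section 5.1 gives flexible spaces of $C^\infty$ functions.

## 4.1 Asymptotic results for smooth functions

**Theorem 4.1.** *Fix $\sigma$ and the error law in (1.1). They may be known to the design. Let $\Gamma$ be a requirement.*

*a) Some design meets $\Gamma$ at every $M\in\mathcal F$ if and only if $\Gamma$ has an admissible table.*

*b) Some design meets $\Gamma$ and is convergent at every $M\in\mathcal F$ if and only if $\Gamma$ has a coherent admissible table.*

*c) The "only if" statements remain true when $\mathcal F$ is replaced by the positive functions with finitely many maxima in any flexible space.*

*Proof.* Necessity is proved in Appendix A. Sufficiency follows from the next theorem. □

**Theorem 4.2.** *Run the first method with a table admissible for $\Gamma$, and let $M\in\Sigma(\beta,H)$ have $m>0$.*

*a) If $\mathcal X_{opt}$ is finite, then $\rho(\zeta_n,\Gamma(\mathcal X_{opt}))\to0$ almost surely.*

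*b) If in addition the table is coherent, then $\zeta_n$ converges weakly, almost surely, to the nonrandom distribution $\pi(\mathcal X_{opt})$.*

*c) There is a constant $C$, depending only on $d,\beta,H$ and $\sup\sigma$, such that for $n\ge2$*

$$E(mC_3)\le C(\log n)^{3/2}\,n^{-\beta/(2\beta+d)}. \tag{4.1}$$

*The second method also satisfies (4.1).*

*Proof.* See Appendix B. □

So accepting a larger regret than (4.1) does not make any further requirement attainable on $\mathcal F$.

**Corollary 4.3.** *Let $\Gamma$ be given by (1.3), with $1=c_1\ge c_2\ge\cdots$.*

*a) Some design meets $\Gamma$ on $\mathcal F$ if and only if*

$$c_2+\cdots+c_{K-1}+2c_K\le1\qquad\text{for every }K\ge2. \tag{4.2}$$

*For $K=2$ this reads $2c_2\le1$.*

*b) Some design meets $\Gamma$ and is convergent on $\mathcal F$ if and only if $c_K\le2^{1-K}$ for every $K$.*

Condition (4.2) resembles Kraft's inequality for prefix codes. It allows shares of order $1/(K\log^2K)$ and forbids shares of order $1/(K\log K)$. By part (b), any design that attains the former must fail to converge for some $M\in\mathcal F$.

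Let $\mu_{opt}$ denote the uniform distribution on $\mathcal X_{opt}$.

**Corollary 4.4.** *Consider designs for which $EC_3\to0$ at every $M\in\mathcal F$.*

*a) For any prescribed $K$, some such design has $\bar\zeta_n^M\to\mu_{opt}$ for all $M\in\mathcal F$ with exactly $K$ maxima. No such design does this for two different values of $K\ge2$.*

*b) For every such design and every $\eta\in(0,1)$, there is an $M\in\mathcal F$ for which some weak limit point of $\bar\zeta_n^M$ has total variation distance greater than $1-\eta$ from $\mu_{opt}$.*

Both corollaries are proved in Appendix C.

## 4.2 Asymptotic results for polynomials and quasianalytic functions

The functions constructed for Theorem 4.1 have very flat maxima. The same restrictions arise for polynomials if the guarantee must withstand small changes of $M$.

Call $M_n\to M$ a *regular sequence* if

- all these functions are polynomials of bounded degree, positive on $\mathcal X$;
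- they all have the same finite number of maxima;
- $M_n\to M$ uniformly, and $\mathcal X_{opt}(M_n)\to\mathcal X_{opt}(M)$ in the Hausdorff distance $d_H$.

**Theorem 4.5.** *Suppose that the errors are Gaussian and $\inf\sigma>0$.*

*a) Some design satisfies $\rho\big(\bar\zeta_n^{M_n},\Gamma(\mathcal X_{opt}(M))\big)\to0$ along every regular sequence if and only if $\Gamma$ has an admissible table.*

*b) Some design satisfies this, and also has $\bar\zeta_n^{M_n}$ convergent along every regular sequence, if and only if $\Gamma$ has a coherent admissible table.*

For pointwise guarantees, we can say exactly which Denjoy–Carleman classes escape the restrictions. Let $(b_k)_{k\ge0}$ be a positive log-convex sequence with $b_0=1$. The class $\mathcal C\{b\}$ consists of the functions that are smooth in a neighborhood of $\mathcal X$ and satisfy there, for some $C$,

$$|\partial^\alpha f|\le C^{|\alpha|+1}\,|\alpha|!\,b_{|\alpha|}\qquad\text{for all }\alpha.$$

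By the Denjoy–Carleman theorem, the class is quasianalytic exactly when $\sum_{k\ge1} b_{k-1}/(kb_k)=\infty$. The choice $b_k=1$ gives the real analytic functions.

**Theorem 4.6.** *There is a design with $\bar\zeta_n^M\to\mu_{opt}$ for every $M\in\mathcal F\cap\mathcal C\{b\}$ if and only if $\mathcal C\{b\}$ is quasianalytic. In that case the second method gives $\zeta_n\to\mu_{opt}$ almost surely for every such $M$.*

Both theorems are proved in Appendix D.

# Chapter 5. Concluding Remarks

## 5.1 Existence of a flexible space of smooth functions

Suppose that $\mathcal C\{b\}$ is not quasianalytic, as happens for $b_k=k!$. Let $E$ consist of the smooth functions on $\mathbb R^d$ that are constant off $\mathcal X$ and have

$$\|f\|=\sup_\alpha\frac{\|\partial^\alpha f\|_\infty}{|\alpha|!\,b_{|\alpha|}}<\infty.$$

This is a Banach space, and restriction to $\mathcal X$ identifies it with a subspace of $\mathcal C\{b\}$.

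Cut-off functions come from the classical construction in [9, Section 1.3]. The numbers $\mu_j=jb_j/b_{j-1}$ increase, and $\sum1/\mu_j<\infty$. Given $r>0$, put $a_j=\min(\tau,2/\mu_j)$, with $\tau>0$ so small that $\sum a_j\le r$. Let $V_j$ be independent and uniform on $[-\frac12,\frac12]$, and define

$$\psi(x)=P\Big(\Big|x-\sum_ja_jV_j\Big|\le r\Big).$$

Then $\psi=1$ for $|x|\le r/2$, and $\psi=0$ for $|x|>3r/2$. Differentiating a convolution with a uniform density gives a difference quotient. Since $a_j=2/\mu_j$ for all large $j$, it follows that

$$|\psi^{(k)}|\le\prod_{j\le k}\frac2{a_j}\le C\mu_1\cdots\mu_k=Ck!\,b_k.$$

Because $\mu_j$ increases, $\phi(x)=\prod_i\psi(x_i-y_i)$ satisfies $|\partial^\alpha\phi|\le C^d|\alpha|!\,b_{|\alpha|}$. For small $r$, it is a cut-off function for any given ball centered at $y$. Hence $E$ is flexible.

## 5.2 Future Works

1. Our negative results use degenerate maxima, and Theorem 4.5 uses polynomials whose degree grows with the number of maxima. Which locally uniform guarantees are possible when a bound on the degree is known?

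2. Can the logarithmic factor in (4.1) be removed while keeping the guarantees on the shares?

# Appendix A. Proof of Theorem 4.1

By Section 5.1, necessity in parts (a) and (b) follows from part (c). Fix a design. For a continuous regression function $f$ and a Borel partition $\mathcal Q=(Q_1,\dots,Q_K)$ of $\mathcal X$, write

$$s_n(f,\mathcal Q)=\big(\bar\zeta_n^f(Q_1),\dots,\bar\zeta_n^f(Q_K)\big)\in\Delta_K.$$

This vector is defined even when $f$ has infinitely many maxima.

## A.1 Reduction to nested partitions

**Lemma A.1.** *Suppose that for every $L$ and every $\eta>0$, one can attach to each splitting sequence $\mathbf i$ of order $K\le L$ a continuous function $f_{\mathbf i}$, a partition $\mathcal Q(\mathbf i)$ into $K$ cells, and a nonempty closed set $G(\mathbf i)\subseteq\Gamma_K$, with the following properties.*

*(i) $\mathcal Q(\mathbf i,i)$ arises from $\mathcal Q(\mathbf i)$ by splitting cell $i$ into cells $i$ and $K+1$.*

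*(ii) Whenever $\mathbf j$ equals or extends $\mathbf i$,*

$$\limsup_n\operatorname{dist}\big(s_n(f_{\mathbf j},\mathcal Q(\mathbf i)),G(\mathbf i)\big)\le\eta.$$

*Then $\Gamma$ has an admissible table. If the sets $G(\mathbf i)$ can always be taken to be singletons, then $\Gamma$ has a coherent admissible table.*

*Proof.* Let $\mathbf j$ have order $L$, and let $p$ be a limit point of $s_n(f_{\mathbf j},\mathcal Q(\mathbf j))$. By (i) and (ii), the vector $R_{j_K}\cdots R_{j_{L-1}}p$ is within $\eta$ of $\Gamma_K$ for each $K\le L$. Take $w(\mathbf j)$ to be a limit point of these vectors $p$ as $\eta\to0$. This defines an admissible table.

Now suppose that $G(\mathbf i)=\{p(\mathbf i)\}$. The maps $R_i$ do not increase distances. Applying (ii) to $f_{(\mathbf i,i)}$ at two successive levels therefore gives

$$|R_i\,p(\mathbf i,i)-p(\mathbf i)|\le2\eta.$$

Take $\eta=1/L$, and let $L\to\infty$ along a diagonal subsequence on which every $p(\mathbf i)$ converges. The limits satisfy $w(\mathbf i)\in\Gamma_K$ and $R_iw(\mathbf i,i)=w(\mathbf i)$. □

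## A.2 A locking lemma

Let $E$ be flexible. A *position* of order $K$ is a tuple $P=(f;U_1,\dots,U_K;\delta)$ such that $f\in E$, $f\ge1$, $\delta>0$, and the $U_l$ are disjoint balls on which $f=\max f$.

A position $(f';U_1',\dots,U_K';\delta')$ *refines* $P$ if

$$U_l'\subseteq U_l\ \text{ for all }l,\qquad f'\ge f,\qquad f'=f\ \text{ off }\bigcup_lU_l,\qquad\|f'-f\|+\delta'\le\delta.$$

Refinement is reflexive and transitive.

**Lemma A.2.** *Let $P$ be a position of order $K$, let $\mathcal Q$ be a partition into $K$ cells, and let $\eta>0$. Let $\mathcal G$ be a nonempty countable family of nonempty closed subsets of $\Delta_K$. Suppose that for every positive $M\in E$ with exactly $K$ maxima, one in each ball of $P$, some $G\in\mathcal G$ satisfies*

$$\limsup_n\operatorname{dist}(s_n(M,\mathcal Q),G)<\eta.$$

*Then there are a refinement $P'$ of $P$ and a single set $G\in\mathcal G$ such that the function $f$ of every refinement of $P'$ satisfies*

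$$\limsup_n\operatorname{dist}(s_n(f,\mathcal Q),G)\le\eta.$$

*Proof.* Suppose not. List $\mathcal G$ as $G_1,G_2,\dots$, with each member repeated infinitely often. We construct successive refinements $P_j$, starting from $P_0=P$ and $n_0=0$.

The conclusion fails for the pair $(P_{j-1},G_j)$. So there are a refinement $(g_j;V_1,\dots,V_K;\delta)$ of $P_{j-1}$ and an integer $n_j>n_{j-1}$ with

$$\operatorname{dist}(s_{n_j}(g_j,\mathcal Q),G_j)>\eta. \tag{A.1}$$

Run the design with regression function $g_j$ and sample size $n_j$. Each $V_l$ contains infinitely many disjoint balls of radius at most $1/j$. The probabilities that these balls receive a design point sum to at most $n_j$. We can therefore choose such balls $W_l^j\subseteq V_l$ so that their union $W^j$ satisfies

$$P_{g_j}\big(X_t\in W^j\text{ for some }t\le n_j\big)\le1/j. \tag{A.2}$$

Let $\phi_l$ be a cut-off function for $W_l^j$, equal to 1 on a ball $U_l^j$. Put $\phi=\sum_l\phi_l$ and

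$$f_j=g_j+\frac{\delta}{2\|\phi\|}\,\phi,\qquad P_j=(f_j;U_1^j,\dots,U_K^j;\delta/2).$$

Then $P_j$ is a position refining $P_{j-1}$, and $\max f_j>\max g_j$.

The last entry of the position at least halves at each step. Hence $f_j$ converges in $E$, and increases pointwise, to a function $M\ge1$. All changes from $g_j$ onward take place inside $W^j$, so

$$M=g_j\quad\text{off }W^j. \tag{A.3}$$

For each $l$, the nested balls $U_l^j$ shrink to a point $a_l$. Since $f_j(a_l)=\max f_j$ for all $j$, the point $a_l$ is a maximum of $M$. Any point $x\notin\{a_1,\dots,a_K\}$ lies outside $W^j$ for large $j$, and then

$$M(x)=g_j(x)<\max f_j\le\max M.$$

Thus $M$ has exactly $K$ maxima, one in each ball of $P$.

Run the design of size $n_j$ under $M$ and under $g_j$, using the same errors and the same randomizer. By (A.3), the two runs agree unless the second enters $W^j$. By (A.1) and (A.2),

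$$\operatorname{dist}(s_{n_j}(M,\mathcal Q),G_j)>\eta-2/j.$$

Every member of $\mathcal G$ occurs infinitely often in the list, so $M$ contradicts the hypothesis. □

## A.3 Proof of part (c) of Theorem 4.1

Suppose that the design meets $\Gamma$ at every positive $M\in E$ with finitely many maxima. Say that a partition *fits* a position if $U_l$ lies in the interior of $Q_l$ for each $l$. A fitting partition also fits every refinement.

For a fitting pair, the hypothesis of Lemma A.2 holds with $\mathcal G=\{\Gamma_K\}$. Indeed, every weak limit point of $\bar\zeta_n^M$ belongs to $\Gamma(\mathcal X_{opt})$, and $\mathcal X_{opt}$ consists of one interior point of each cell. If the design is also convergent, then $s_n(M,\mathcal Q)$ converges to a point of $\Gamma_K$. In that case we take $\mathcal G$ to be the singletons from a countable dense subset of $\Gamma_K$.

Fix $\eta>0$. We build the objects of Lemma A.1 by recursion on the order. For the empty sequence, start from the position $(1;U;1)$, where $U$ is any ball, and the trivial partition.

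Suppose that a position of order $K$ and a fitting partition $\mathcal Q(\mathbf i)$ have been assigned to $\mathbf i$. Apply Lemma A.2. Call the resulting refinement $P(\mathbf i)$, its function $f_{\mathbf i}$, and the resulting set $G(\mathbf i)$.

For each $i\le K$, choose two disjoint balls $U'$ and $B$ inside the $i$-th ball of $P(\mathbf i)$, and a ball $U''$ in the interior of $B$. Replace the $i$-th ball by $U'$ and add $U''$ as ball $K+1$, leaving the function and the last entry unchanged. Split cell $Q_i$ into $Q_i\setminus B$ and $B$, labeled $i$ and $K+1$. This assigns a position and a fitting partition to $(\mathbf i,i)$.

Property (i) holds by construction. For (ii), let $\mathbf j$ equal or extend $\mathbf i$, and delete from $P(\mathbf j)$ the balls with labels above $K$. The result refines $P(\mathbf i)$, because all later changes of the function are nonnegative, are supported in the balls of $P(\mathbf i)$, and satisfy norm inequalities that telescope. Lemma A.2 gives (ii), and Lemma A.1 completes the proof. □

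# Appendix B. Proof of Theorem 4.2

## B.1 Accuracy of the screening

Put $\gamma=2+d/\beta$. We have $t_{j+1}\ge4t_j$ and $4^j\le t_j\le C(k2^j)^\gamma$. It follows that $J_k\le k$ and $2^k/k<2t_{J_k+1}$. Since $\gamma>2$,

$$2^{-J_k}\le Ck^{3/2}\,2^{-k/\gamma}. \tag{B.1}$$

**Lemma B.1.** *Let $M\in\Sigma(\beta,H)$ and $k\ge\max(H,\sup\sigma^2)$. There is an event $\Omega_k$ of probability at least $1-4^{-k}$ on which, for $1\le j\le J_k$,*

$$\{x\in A_0:M(x)\ge m-2^{-k}\}\subseteq A_j\subseteq\{x:M(x)\ge m-6\cdot2^{-j}\}. \tag{B.2}$$

*The set on the left contains the grid points nearest to each maximum.*

*Proof.* The last statement follows from the choice of the grid.

Condition on the observations made before a node $z$ is sampled in round $j$. By Chebyshev's inequality, each average differs from $M(z)$ by more than $2^{-j-1}/D$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-(24k+1)/8}\le8^{-k}$. The stage samples at most $2^k$ nodes. Let $\Omega_k$ be the event that none of the medians has such an error.

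Step 1 of the screening reproduces polynomials of degree less than $\beta$. Hence, on $\Omega_k$, every $x\in A_{j-1}$ satisfies

$$|\hat M_j(x)-M(x)|\le(D+1)Hq_j^{-\beta}+2^{-j-1}\le2^{-j}.$$

If $x\in A_{j-1}$ and $M(x)\ge m-2^{-k}$, then $\hat M_j(x)\ge m-2\cdot2^{-j}$, while $\max\hat M_j\le m+2^{-j}$. So $x\in A_j$, and the first inclusion follows by induction. It also follows that $\max\hat M_j\ge m-2\cdot2^{-j}$, which gives the second inclusion. □

By (B.1), the Borel–Cantelli lemma and the compactness of $\mathcal X$,

$$d_H(A^{(k)},\mathcal X_{opt})\longrightarrow0\quad\text{almost surely.} \tag{B.3}$$

## B.2 Proof of parts (a) and (b) of Theorem 4.2

**Lemma B.2.** *Let the table be admissible, and let $S_k,S$ be finite sets with $d_H(S_k,S)\to0$. Then $\rho(\pi(S_k),\Gamma(S))\to0$. If the table is also coherent, then $\pi(S_k)\to\pi(S)$.*

*Proof.* Let $K=|S|$. Fix a $\theta$ that produces no ties for $S$ or any $S_k$. Let $\mathbf i$ and $\mathbf i^k$ be the corresponding splitting sequences.

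For large $k$, the set $S_k$ consists of $K$ nonempty groups, one near each point of $S$. The gaps between scores within a group tend to zero. The $K-1$ gaps between groups converge to the gaps of $S$, which are positive and distinct. Hence, for large $k$, we have $\mathbf i^k|K=\mathbf i$, and the cells at level $K$ are these groups, labeled like the corresponding points of $S$.

It follows that $\pi_\theta(S_k)$ is within $d_H(S_k,S)$ of the distribution on $S$ with weights $w_K(\mathbf i^k)$. This distribution belongs to $\Gamma(S)$, and it equals $\pi_\theta(S)$ if the table is coherent. Integrate over $\theta$, using convexity and dominated convergence. □

Let $\nu_t$ be the conditional law of $X_t$ given the earlier trials. Apply the strong law for bounded martingale differences to a countable dense set of continuous test functions. This gives

$$\rho\Big(\zeta_n,\frac1n\sum_{t\le n}\nu_t\Big)\longrightarrow0\quad\text{almost surely.} \tag{B.4}$$

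Only $O(n/\log n)$ of the first $n$ trials are screening trials. For every other trial in stage $k$, we have $\nu_t=\pi(A^{(k)})$. Parts (a) and (b) now follow from (B.3), Lemma B.2 and convexity. □

## B.3 Proof of part (c) of Theorem 4.2

Let $H'=\max(H,6)$. On $\Omega_k$, we have $m-M\le H'2^{-j}$ on $A_j$ for $0\le j\le J_k$. Round $j$ therefore contributes at most $2H't_j2^{-j}$ to $\sum_t(m-M(X_t))$. These bounds at least double with $j$, so their sum is at most $4H'2^{k-J_k}$.

Under either method, the remaining trials of the stage lie in $A^{(k)}$ and contribute at most $H'2^{k-J_k}$. The complement of $\Omega_k$ contributes at most $H2^{-k}$ in expectation. The stages with $k<\max(H,\sup\sigma^2)$ contribute a constant.

Summing over $k\le\log_2(n+1)$ and using (B.1), we obtain

$$E\sum_{t\le n}\big(m-M(X_t)\big)\le C(\log n)^{3/2}\,n^{1-1/\gamma}.$$

This is (4.1). □

# Appendix C. Proofs of the corollaries

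Let $\mathbf e^L=(1,2,\dots,L-1)$ be the sequence that always splits the cell with the largest label. In this sequence, no cell with a label below $K$ is split after level $K$ is reached. So every table satisfies

$$w_K(\mathbf e^L)_l=w(\mathbf e^L)_l\qquad(l<K\le L). \tag{C.1}$$

## C.1 Proof of Corollary 4.3

By Theorem 4.1, it suffices to decide when the required tables exist.

*Part (a), necessity.* Let $w$ be admissible. Taking $K=l+1$ in (C.1) gives $w(\mathbf e^L)_l\ge c_{l+1}$ for $l<L$. Also $w(\mathbf e^L)_L\ge c_L$. Adding these inequalities gives (4.2) with $K=L$.

*Part (a), sufficiency.* Fix a splitting sequence. The cells that it creates form a binary tree. Let $\ell(v)$ be the level at which the node $v$ is created. Define $u(v)=c_{\ell(v)}$ at a leaf, and

$$u(v)=\max\{c_{\ell(v)},\ u(v')+u(v'')\}$$

at a node with children $v',v''$.

By induction, $u(\text{root})=\sum_{j=1}^rc_{\ell(v_j)}$ for some nodes $v_1,\dots,v_r$ that partition the root. If $r=1$, this equals 1.

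If $r\ge2$, order the nodes by their level of creation. At level $\ell(v_j)$, each of the disjoint nodes $v_1,\dots,v_j$ is a union of current cells. For $j<r$ they do not exhaust the root. Hence $\ell(v_j)\ge j+1$ for $j<r$, and $\ell(v_r)\ge r$. By monotonicity and (4.2),

$$u(\text{root})\le c_2+\dots+c_{r-1}+2c_r\le1.$$

Starting with mass 1 at the root, we can now divide the mass down the tree so that each node $v$ receives at least $u(v)$. A cell $v$ present at level $K$ has $\ell(v)\le K$, so it receives at least $c_K$. Doing this for every splitting sequence gives an admissible table.

*Part (b).* Given a coherent admissible table, build a sequence by always splitting a cell of least mass. Each step reduces the least mass by a factor of at least two, so $c_K\le2^{1-K}$. Conversely, the table that halves the mass at every split is coherent, and it gives at least $2^{1-K}$ to every cell at level $K$. □

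## C.2 Proof of Corollary 4.4

The condition $EC_3\to0$ holds exactly when every weak limit point of $\bar\zeta_n^M$ is supported on $\mathcal X_{opt}$.

*Part (a).* Let $\Gamma_K$ consist of the uniform vector for the prescribed values of $K$, and let it be all of $\Delta_K$ otherwise.

For one prescribed value $K$, give mass $1/K$ to the labels $1,\dots,K$ whenever the order is at least $K$, and use arbitrary weights for smaller orders. This table is admissible. For two values $2\le K<K'$, (C.1) would force $w(\mathbf e^{K'})_1$ to equal both $1/K$ and $1/K'$. Apply Theorem 4.1(a).

*Part (b).* If the statement fails, the design meets the requirement

$$\Gamma_K=\Big\{p\in\Delta_K:\ \sum_l\min(p_l,1/K)\ge\eta\Big\}.$$

So this requirement has an admissible table $w$. Along a diagonal subsequence, $w(\mathbf e^L)_l\to p_l^*$ for each $l$, where $\sum_lp_l^*\le1$. By (C.1),

$$\eta\le\frac1K+\sum_{l\ge1}\min(p_l^*,1/K)\qquad\text{for every }K.$$

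The right side tends to zero by dominated convergence, a contradiction. □

# Appendix D. Proofs of Theorems 4.5 and 4.6

## D.1 Proof of Theorem 4.5

*Sufficiency.* Use the first method. The members of a regular sequence have bounded coefficients, so they lie in a common class $\Sigma(\beta,H)$. Let $S=\mathcal X_{opt}(M)$, and apply Lemma B.1 to $M_n$. For large $k$, with probability at least $1-4^{-k}$, the set $A^{(k)}$ contains the grid points nearest to the maxima of $M_n$, and

$$A^{(k)}\subseteq\big\{x:\ M(x)\ge m-6\cdot2^{-J_k}-2\|M_n-M\|_\infty\big\}.$$

Given $\delta>0$, this implies $d_H(A^{(k)},S)<\delta$ once both $k$ and $n$ are large.

Given $\eta>0$, Lemma B.2 lets us choose $\delta$ so that $\pi(A^{(k)})$ is then within $\eta$ of $\Gamma(S)$, and within $\eta$ of $\pi(S)$ if the table is coherent. Now $\bar\zeta_n^{M_n}=E_{M_n}\,n^{-1}\sum_{t\le n}\nu_t$. The screening trials, the early stages and the exceptional events together have weight $o(1)$ in this average. Both conclusions follow by convexity.

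*Necessity.* Fix $L$ and $\eta$. We construct the objects of Lemma A.1. Put $N=2^L$. For $z\in(\operatorname{int}\mathcal X)^N$ and $v\in[0,1]^N$, define

$$M_{z,v}(x)=2(d+1)^N-\prod_{u=1}^N\big(|x-z_u|^2+v_u\big).$$

This polynomial has degree $2N$ and is positive on $\mathcal X$. If some $v_u$ vanishes, its maxima are exactly the points $z_u$ with $v_u=0$.

To each $\mathbf i$ of order $K\le L$ we attach a partition $\mathcal Q(\mathbf i)$ and a vector $z(\mathbf i)$. The coordinates of $z(\mathbf i)$ will take exactly $K$ values $a_1,\dots,a_K$, each at least $2^{L-K}$ times, with $a_l$ in the interior of $Q_l$. For the empty sequence, take the trivial partition and let all coordinates be equal.

Given these objects, put $f_{\mathbf i}=M_{z(\mathbf i),0}$. In part (a), put $G(\mathbf i)=\Gamma_K$. In part (b), put

$$G(\mathbf i)=\Big\{\lim_ns_n(f_{\mathbf i},\mathcal Q(\mathbf i))\Big\}\subseteq\Gamma_K.$$

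In part (b), every regular sequence tending to $f_{\mathbf i}$ gives this same limit, as one sees by replacing its even terms by $f_{\mathbf i}$.

Choose indices $u_1,\dots,u_K$ with $z(\mathbf i)_{u_l}=a_l$. Let $v$ equal 0 at these indices and 1 elsewhere. For $z$ near $z(\mathbf i)$ and $0<\tau\le1$, the polynomial $M_{z,\tau v}$ has exactly the $K$ maxima $z_{u_1},\dots,z_{u_K}$.

We claim that there are an open neighborhood $O(\mathbf i)$ of $z(\mathbf i)$ and numbers $\tau_0>0$ and $n_0$ such that

$$\operatorname{dist}\big(s_n(M_{z,\tau v},\mathcal Q(\mathbf i)),G(\mathbf i)\big)\le\eta\qquad\big(z\in O(\mathbf i),\ 0<\tau<\tau_0,\ n\ge n_0\big). \tag{D.1}$$

Otherwise there would be violations with $z\to z(\mathbf i)$ and $\tau\to0$ along an increasing sequence of sample sizes. Using $f_{\mathbf i}$ at all other sample sizes would give a regular sequence that contradicts the assumption on the design.

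For fixed $n$, the Kullback–Leibler divergence between the laws of the data under $f$ and under $g$ is at most $n\|f-g\|_\infty^2/(2\inf\sigma^2)$. So $s_n$ is continuous in the regression function, and (D.1) also holds at $\tau=0$.

If $K<L$, obtain $z(\mathbf i,i)$ by moving $2^{L-K-1}$ of the coordinates equal to $a_i$ to a common new point in the interior of $Q_i$. Take this point so close to $a_i$ that $z(\mathbf i,i)\in O(\mathbf i)$. Split off from $Q_i$ a small ball around the new point, not containing $a_i$, as cell $K+1$. When the construction is repeated for $(\mathbf i,i)$, choose $O(\mathbf i,i)\subseteq O(\mathbf i)$.

Property (i) of Lemma A.1 holds by construction. Also $z(\mathbf j)\in O(\mathbf i)$ whenever $\mathbf j$ equals or extends $\mathbf i$, so (D.1) at $\tau=0$ gives property (ii). □

## D.2 Proof of Theorem 4.6

If $\mathcal C\{b\}$ is not quasianalytic, it contains a flexible space by Section 5.1. The requirement of equal shares has no admissible table, by Section 3.1. So Theorem 4.1(c) rules out the design.

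Now let $\mathcal C\{b\}$ be quasianalytic. We use two results of Bierstone & Milman [3, Sections 4 and 6]. They concern functions that satisfy the defining bounds of the class locally on an open set.

- The class contains the real analytic functions and is closed under composition.
- (Łojasiewicz inequality.) If $F$ belongs to the class and has nonempty zero set $Z$, then on each compact set $|F(y)|\ge c\operatorname{dist}(y,Z)^\kappa$ for some $c,\kappa>0$.

The second result is applied in the union of the classes defined by the shifts of $(b_k)$. As noted in [3, Section 4], this union satisfies their hypotheses.

Let $M\in\mathcal F\cap\mathcal C\{b\}$. To include maxima on the boundary, apply the inequality to

$$F(y)=m-M(\sin^2y_1,\dots,\sin^2y_d).$$

The inner map is 1-Lipschitz, sends $[0,\pi/2]^d$ onto $\mathcal X$, and sends $Z$ into $\mathcal X_{opt}$. Hence

$$m-M(x)\ge c\operatorname{dist}(x,\mathcal X_{opt})^\kappa\qquad(x\in\mathcal X).$$

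By Lemma B.1 and (B.1), almost surely, $A^{(k)}$ lies within $C2^{-J_k/\kappa}=o(1/k)$ of $\mathcal X_{opt}$ for all large $k$. By (B.3), it has a point near each maximum. For large $k$, a maximal $1/k$-separated subset of $A^{(k)}$ therefore has exactly one point near each maximum.

The sampling distributions of the second method thus converge to $\mu_{opt}$. Relation (B.4) holds for this method too, and the screening trials form a vanishing fraction of all trials. So $\zeta_n\to\mu_{opt}$ almost surely. □
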